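# Exact Gaussian Integrals over Polyhedra Are Tame: Convergence of ReLU Training and of Lloyd's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the expected loss of a ReLU neural network (NN) with Gaussian or Gaussian mixture inputs is definable in an o-minimal structure as a function of the weights. The result holds at every depth and dimension, and it covers denoising, variational autoencoder and k-means objectives. Earlier general results require finitely supported data or subanalytic densities, which excludes the Gaussian. Our tool is the exact decomposition of the expectation into integrals over activation polyhedra, which we generate by repeated antidifferentiation. It follows that a gradient flow either escapes to infinity or converges to a single critical point. We also prove that Lloyd's algorithm converges for every Gaussian mixture from any distinct initial centers. The error is always bounded by the reciprocal of an iterated logarithm of time. For gradient flow, examples show that no fixed number of logarithms suffices.

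## 1. Introduction

Gaussian randomness appears throughout machine learning. It is the standard data model in the theory of NNs and of clustering, and diffusion models and variational autoencoders (VAEs) inject it by design. In all these cases the objective has the form

$$R(\theta)=\mathbb E\,L(\theta,Z),\qquad Z\sim\mathcal N(0,I_n),\quad \theta\in\mathbb R^p. \tag{1}$$

A basic question is whether a descent method for (1) settles at a point. A decreasing objective does not ensure this, since a bounded gradient flow of a smooth function can circle forever (Absil et al., 2005).

The general remedy is the Kurdyka–Łojasiewicz (KL) inequality, which holds for functions that are *definable in an o-minimal structure*, also called *tame* (Kurdyka, 1998). Finite sums of NN losses are tame. Expectations are harder, because integration is not known to preserve tameness in general. The available theorems treat globally subanalytic integrands (Comte et al., 2000; Cluckers & Miller, 2011), and the Gaussian density is not one of these. For this reason the convergence theorems for ReLU population risks (Eberle et al., 2021; Jentzen & Riekert, 2021; Bolte et al., 2023) and for Lloyd's algorithm (Portales et al., 2024) leave out Gaussian data.

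We settle the Gaussian case. We start from the idea of Kofnov et al. (2025), who compute the output distribution of a fixed ReLU NN exactly, as a finite sum of integrals over its activation polytopes. They replace a Gaussian density by piecewise polynomial bounds on a box. We keep the density and let the polyhedra move with the weights. The tails cannot be discarded here, because they govern the speed of convergence (Section 4).

## 2. Statement of the Problem

Let $f_\theta$ be a feedforward NN with activation $\sigma(u)=\max(u,0)$. Leaky ReLU, max pooling, convolutions and skip connections are allowed. We assume that the data $(X,Y)$ are a piecewise affine function of $Z$, with finitely many polyhedral pieces and possibly with jumps. This includes:

- Gaussian mixtures, where one coordinate of $Z$ selects the component;
- labels from a ReLU teacher with Gaussian noise;
- finite training sets perturbed by Gaussian noise.

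We take $L(\theta,Z)=\ell(f_\theta(X),Y)$, where $\ell$ is continuous and is a polynomial on each of finitely many polyhedra. The squared, absolute, hinge and Huber losses are of this type.

Let $g(\theta,z)$ be the gradient returned by backpropagation, and set

$$\bar g(\theta)=\mathbb E\,g(\theta,Z),\qquad D(\theta)=\operatorname{conv}\{\lim_j \bar g(\theta_j):\theta_j\to\theta\}. \tag{2}$$

A point is *critical* if $0\in D(\theta)$. The set $D(\theta)$ contains $\bar g(\theta)$ and the Clarke subdifferential of $R$. It equals $\{\nabla R(\theta)\}$ on any open set where $\bar g$ is continuous (Lemma A.1). We study gradient flow and stochastic gradient descent (SGD) with independent copies $Z_t$ of $Z$:

$$\dot\theta(t)\in-D(\theta(t))\quad\text{for a.e. }t, \tag{3}$$

$$\theta_{t+1}=\theta_t-\alpha_t\,g(\theta_t,Z_t). \tag{4}$$

The k-means objective is $R(c)=\frac12\mathbb E\min_{i\le K}|X-c_i|^2$. Given distinct centers with Voronoi cells $V_1,\dots,V_K$, Lloyd's algorithm (Lloyd, 1982) replaces them by

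$$c_i^+=\mathbb E[X\mid X\in V_i]. \tag{5}$$

We ask whether these objectives are tame, whether the methods converge, and how fast. We write $\log_r$ and $\exp_r$ for the $r$-fold iterates of $\log$ and $\exp$.

**Our contributions:**

1. We prove that all these objectives are tame. Hence they satisfy a KL inequality and have finitely many critical values.
2. We prove that a solution of (3) converges unless it tends to infinity, and we derive almost sure guarantees for (4).
3. We prove that (5) converges for every Gaussian mixture, in every dimension and for every $K$, with no boundedness or nondegeneracy assumption on the iterates.
4. We bound the distance to the limit by $1/\log_r t$ for some $r$. We show that every $r$ is needed for some Gaussian objective, and that the classical Łojasiewicz inequality fails for a single neuron.

## 3. Our Approach

### 3.1. Exact Gaussian integration with moving polyhedra

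**Definition 3.1 (O-minimal structure).** An o-minimal structure is a family of subsets of the spaces $\mathbb R^N$, called *definable*. It contains all semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is.

Compositions, derivatives, pointwise limits, closures and convex hulls preserve definability. A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. A definable family of nonempty sets has a definable selection. See van den Dries & Miller (1996) for these facts.

Throughout, "definable" refers to the *Pfaffian closure of the real field*. We use two results about it.

- **(S)** (Speissegger, 1999.) It is o-minimal and contains $\exp$. If $U$ is open, connected and definable, and $F:U\to\mathbb R$ is $C^2$ with definable gradient, then $F$ is definable.
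- **(E)** (Lion et al., 2003.) Every definable function on a half-line $(u_0,\infty)$ is eventually bounded by $\exp_r$ for some $r$.

**Definition 3.2 (Polyhedral integrand and loss).** A function $L(\theta,z)$ is a *polyhedral integrand* if

$$L(\theta,z)=L_{s(\theta,z)}(\theta,z),\qquad s(\theta,z)=\big(\operatorname{sign}a_i(\theta,z)\big)_{i\le N}.$$

Here each $a_i$ is affine in $z$, each $L_s$ is a polynomial in $z$, and their finitely many coefficients are definable functions of $\theta$. It is a *polyhedral loss* if, in addition, $L$ is continuous in $\theta$ and the coefficients of the $L_s$ are $C^1$. In that case we set $g(\theta,z)=\nabla_\theta L_s(\theta,z)$, evaluated at $s=s(\theta,z)$.

The NN losses of Section 2 are polyhedral. Once the pieces of the data map, the activations and the loss are fixed, every preactivation is affine in $z$ and polynomial in $\theta$. We take as the $a_i$ all these functions and the inequalities defining the pieces, over all such choices. Their signs determine the true activation pattern layer by layer, and $g$ is the output of backpropagation.

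The same reasoning covers minibatches, weight decay, and denoising score matching with finitely many noise levels. It also covers ReLU VAEs with Gaussian encoder and likelihood on a finite training set, where the coefficients involve $\exp$. The k-means loss is polyhedral because $|x-c_i|^2-|x-c_j|^2$ is affine in $x$.

**Theorem 3.3 (Tameness of Gaussian polyhedral integrals).** *If $L$ is a polyhedral integrand, then $R$ in (1) is definable. If $L$ is a polyhedral loss, then $\bar g$ and $D$ are definable as well.*

The proof is in Appendix A.1. The gradient of a normal orthant probability is expressed through orthant probabilities of lower dimension (Plackett, 1954), so (S) can be applied once per dimension. Degenerate polyhedra are then reached by a limit, and polynomial weights by differentiation.

**Remark 3.4.** Indicators of network events are polyhedral integrands. So the exact output cdf $\mathbb P(f_\theta(X)\le y)$ is jointly definable in $(\theta,y)$. Likewise, the Gaussian smoothed classifiers $\{x:\mathbb P(f_\theta(x+Z)>0)>1/2\}$ form a definable family. They therefore have finite VC dimension with no bound on the weights (Laskowski, 1992).

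### 3.2. Convergence of ReLU training

In this subsection $L$ is a polyhedral loss and $R$ is bounded below.

**Theorem 3.5 (KL inequality).** *The function $R$ has finitely many critical values. For every closed ball $B$ and every $R_*\in\mathbb R$ there are $\eta>0$ and a definable function $\psi$ on $[0,\eta)$ such that*

$$\psi'(R(\theta)-R_*)\,|v|\ge1\qquad\text{for }\theta\in B,\quad 0<R(\theta)-R_*<\eta,\quad v\in D(\theta). \tag{6}$$

*The function $\psi$ is continuous, concave, strictly increasing and $C^1$ on $(0,\eta)$, with $\psi(0)=0$.*

**Theorem 3.6 (Gradient flow).** *Let $\theta:[0,\infty)\to\mathbb R^p$ be a locally absolutely continuous solution of (3). Either $|\theta(t)|\to\infty$, or the trajectory has finite length and converges to a critical point $\theta_*$. In the second case there is an $r\ge1$ such that, for large $t$,*

$$R(\theta(t))-R(\theta_*)=o(1/t),\qquad |\theta(t)-\theta_*|\le\frac1{\log_r t}. \tag{7}$$

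With any positive weight decay, the sublevel sets of $R$ are bounded. The flow then converges from every initial point.

**Theorem 3.7 (SGD).** *Let $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The following hold almost surely on the event that the iterates (4) are bounded.*

1. *The values $R(\theta_t)$ converge, and every limit point of $(\theta_t)$ is critical.*
2. *If $\alpha_t=\alpha t^{-\nu}$ with $3/4<\nu\le1$, and $\bar g$ is Lipschitz on a neighborhood of the set of limit points, then $\theta_t$ converges.*

These three theorems are proved in Appendices A.2–A.4.

### 3.3. Application to Lloyd's algorithm

**Theorem 3.8 (Convergence of Lloyd's algorithm).** *Let $X$ follow a finite mixture of nondegenerate Gaussians on $\mathbb R^d$. Start (5) from any $K$ distinct centers. Then the iterates $c(t)$ have finite length and converge to a fixed point of (5) with distinct centers. The bounds (7) hold. Moreover, the objective takes finitely many values on the set of all fixed points.*

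Tameness alone does not give this result. On an unbounded domain a center might drift to infinity, or the mass of a cell might tend to zero. Appendix B rules out both, by two inductions on the number of centers that are already under control.

## 4. Examples

For piecewise polynomial densities on a box, bounded gradient flows converge at a polynomial rate (Jentzen & Riekert, 2021). Gaussian data behave differently.

**Example 4.1 (One neuron).** Let $R(a,w,b)=\mathbb E\,(a\,\sigma(wZ+b))^2$ with $Z\sim\mathcal N(0,1)$. The flow from $(\sqrt2,1,-1)$ converges to a global minimizer with $w=0$, and

$$w(t)\asymp(\log t)^{-1/2}.$$

A Łojasiewicz inequality $|\nabla R|\ge\kappa R^\beta$ with $\kappa>0$ and $\beta<1$ would force a polynomial rate. So no such inequality holds near the limit.

**Example 4.2 (Any number of logarithms).** Fix $r\ge1$. For $\theta=(y_0,\dots,y_r)$ and $z\in\mathbb R^{2r}$, define the polyhedral loss

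$$L=\sum_{j=1}^r\big(y_j-\sigma(y_{j-1}z_j-1)\big)\big(y_j-\sigma(y_{j-1}z_{r+j}-1)\big)+y_r^2 .$$

The origin is the unique global minimizer of $R$. For a nonempty open set of initial points, the flow converges to it and satisfies $|\theta(t)|\ge1/\log_r t$ for all large $t$.

Thus no single $r$ makes (7) true for all polyhedral losses. Both examples are verified in Appendix C.

## 5. Related Work

The passage from definability to convergence is due to Kurdyka (1998). Its nonsmooth and stochastic forms are due to Bolte et al. (2007), Davis et al. (2020) and Bolte & Pauwels (2021). Appendices A.2 and A.3 follow their arguments. Part 2 of Theorem 3.7 adapts the approach of Tadić (2015) and Dereich & Kassing (2021), who assume a Łojasiewicz exponent. Kratsios et al. (2026) use definability of the network itself to obtain finite sample complexity.

The closest work on ReLU population risks is by Eberle et al. (2021) for one hidden layer, and by Jentzen & Riekert (2021) for deep networks. They show that the risk is semialgebraic when the target and a compactly supported density are piecewise polynomial. Bolte et al. (2023) obtain definability and SGD guarantees through subanalytic integration, and our Lemma A.1 is a case of their interchange of integrals and conservative derivatives. For centered Gaussians, bias-free networks with one hidden layer have closed forms (Cho & Saul, 2009). These methods do not reach deep networks with biases and Gaussian inputs.

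For Lloyd's algorithm, Kieffer (1982) proved convergence for log-concave densities on the line. Emelianenko et al. (2008) proved nondegeneracy on bounded domains. Pagès & Yu (2016) obtained bounded iterates for unbounded distributions under a splitting initialization, without convergence to a single point in general. The closest result is by Portales et al. (2024), who prove convergence of the iterates for globally subanalytic densities with compact support. We use their view of (5) as a gradient method. To our knowledge, Theorem 3.8 is new even for the standard Gaussian in the plane.

The differential recursion for orthant probabilities goes back to Schläfli and to Plackett (1954). Related differential systems are used for numerical evaluation (Koyama & Takemura, 2015). We have not found its combination with (S) in the literature.

## 6. Conclusion

Exact integration over activation polyhedra shows that Gaussian objectives built from ReLU units are tame. This yields convergence of gradient flow, guarantees for SGD, and unconditional convergence of Lloyd's algorithm on Gaussian mixtures.

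Three questions remain. Cross-entropy is not a polyhedral loss and is not covered. We do not prove that the SGD iterates converge when the risk is nonsmooth at their limit points. Finally, we do not know which values of $r$ in (7) occur for fully connected networks with the squared loss.

## Impact Statement

This work is theoretical. Its guarantees concern convergence to critical points and do not certify the quality of a trained model.

## A. Proof of Theorems

### A.1. Theorem 3.3

*Step 1: orthants.* Let $\Phi_N(b,\Sigma)=\mathbb P(\xi\le b)$ for $\xi\sim\mathcal N(0,\Sigma)$. This is a smooth function on the open convex semialgebraic set $\mathbb R^N\times\{\Sigma\succ0\}$. We show by induction that it is definable, starting from $\Phi_0=1$.

Conditioning on $\xi_i=b_i$ gives

$$\frac{\partial\Phi_N}{\partial b_i}=\frac{e^{-b_i^2/(2\Sigma_{ii})}}{\sqrt{2\pi\Sigma_{ii}}}\;\Phi_{N-1}\!\Big(b_{-i}-\frac{b_i\,\Sigma_{-i,i}}{\Sigma_{ii}},\ \Sigma_{-i,-i}-\frac{\Sigma_{-i,i}\Sigma_{i,-i}}{\Sigma_{ii}}\Big),$$

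where $-i$ denotes all indices other than $i$. By the induction hypothesis these derivatives are definable. Hence so are the second derivatives in $b$.

The Gaussian density satisfies the heat equation in its covariance. Integrating it over the orthant gives

$$\frac{\partial\Phi_N}{\partial\Sigma_{ij}}=\frac{\partial^2\Phi_N}{\partial b_i\,\partial b_j}\quad(i<j),\qquad \frac{\partial\Phi_N}{\partial\Sigma_{ii}}=\frac12\,\frac{\partial^2\Phi_N}{\partial b_i^2}.$$

So the whole gradient of $\Phi_N$ is definable, and (S) shows that $\Phi_N$ is definable.

*Step 2: arbitrary polyhedra.* Fix $\varepsilon\in\{\pm1\}^N$. For $A\in\mathbb R^{N\times n}$, let $P(A,b)$ be the set of $z$ satisfying $(Az)_i\le b_i$ when $\varepsilon_i=1$, and $(Az)_i<b_i$ when $\varepsilon_i=-1$. Let $W\sim\mathcal N(0,I_N)$ be independent of $Z$. For $\delta>0$,

$$\Phi_N(b+\delta\varepsilon,\ AA^\top+\delta^4I)=\mathbb P(AZ+\delta^2W\le b+\delta\varepsilon).$$

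For each value of $(Z,W)$, the indicator of the event on the right tends to $\mathbf 1\{Z\in P(A,b)\}$ as $\delta\downarrow0$. Thus $\mathbb P(Z\in P(A,b))$ is the pointwise limit of a definable family. It is therefore definable in $(A,b)$, with no condition on the rank of $A$.

*Step 3: polynomial weights.* Completing the square gives

$$\mathbb E\big[e^{\langle u,Z\rangle}\mathbf 1\{Z\in P(A,b)\}\big]=e^{|u|^2/2}\,\mathbb P\big(Z\in P(A,b-Au)\big).$$

This function is definable in $(A,b,u)$ and smooth in $u$. Its derivatives at $u=0$ are the Gaussian integrals of the monomials over $P(A,b)$. So these integrals are definable in $(A,b)$.

*Step 4: summation.* For each sign vector $s$, the set $\{z:s(\theta,z)=s\}$ has the form $P(A_s(\theta),b_s(\theta))$ with $A_s,b_s$ definable. An equality is written as two weak inequalities. Therefore

$$R(\theta)=\sum_s\mathbb E\big[L_s(\theta,Z)\,\mathbf 1\{Z\in P(A_s(\theta),b_s(\theta))\}\big]$$

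is definable by Step 3. For a polyhedral loss, each coordinate of $g$ is a polyhedral integrand, so $\bar g$ is definable. The map $D$ is obtained by closing the graph of $\bar g$ and taking convex hulls of the fibers, so it is definable too. ∎

### A.2. Theorem 3.5

On any ball $B$ of parameters we have $|\nabla_\theta L_s(\theta,z)|\le M(z)$ for all $s$, where $M$ has polynomial growth. Hence $\bar g$ is locally bounded. It follows that $D$ is locally bounded, with a closed graph and nonempty convex values.

**Lemma A.1 (Chain rule).** *The function $R$ is locally Lipschitz. For every absolutely continuous curve $\theta(t)$ and almost every $t$,*

$$\tfrac{d}{dt}R(\theta(t))=\langle v,\dot\theta(t)\rangle\qquad\text{for all }v\in D(\theta(t)).$$

*In particular $\bar g=\nabla R$ almost everywhere. So $D$ contains the Clarke subdifferential, and $D=\{\nabla R\}$ on open sets where $\bar g$ is continuous.*

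*Proof.* Call $s$ *active* at $(\theta,z)$ if $L_s(\theta,z)=L(\theta,z)$. There are finitely many $s$ and all functions are continuous in $\theta$. Hence $s(\theta',z)$ is active at $(\theta,z)$ whenever $\theta'$ is close enough to $\theta$. This gives $|L(\theta',z)-L(\theta,z)|\le M(z)|\theta'-\theta|$ for such $\theta'$. Applying this along segments shows that $L(\cdot,z)$ is $M(z)$-Lipschitz on $B$. So $R$ is locally Lipschitz.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So for each $z$ and almost every $t$,

$$\tfrac d{dt}L(\theta(t),z)=\langle\nabla_\theta L_s(\theta(t),z),\dot\theta(t)\rangle\qquad\text{for all active }s.$$

By Fubini's theorem, for almost every $t$ this holds for almost every $z$.

Fix such a $t$ and let $\theta_j\to\theta(t)$. The pattern $s(\theta_j,z)$ is eventually active, so $\langle g(\theta_j,z),\dot\theta(t)\rangle\to\frac d{dt}L(\theta(t),z)$ for almost every $z$. Dominated convergence gives

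$$\langle\bar g(\theta_j),\dot\theta(t)\rangle\to\mathbb E\,\tfrac d{dt}L(\theta(t),Z)=\tfrac d{dt}R(\theta(t)).$$

Taking convex combinations proves the chain rule. Applying it to lines parallel to the axes gives $\bar g=\nabla R$ almost everywhere, and the remaining claims follow. ∎

*Proof of Theorem 3.5.* The set of critical values is definable. If it were infinite, it would contain an interval. A definable selection would then give, on a subinterval, a $C^1$ curve of critical points with $R(\theta(u))=u$. Lemma A.1 with $v=0$ would yield $1=0$.

For (6), consider the set of $u>0$ such that $R$ takes the value $R_*+u$ on $B$. For small $\eta$, this set either misses $(0,\eta)$ or contains it. In the first case any linear $\psi$ with positive slope works.

In the second case, choose definably a pair $(\theta(u),v(u))$ that minimizes $|v|$ subject to $\theta\in B$, $R(\theta)=R_*+u$ and $v\in D(\theta)$. The minimum exists by compactness. After shrinking $\eta$, all coordinates of $\theta(u)$ and $v(u)$ are $C^1$ and monotone. Lemma A.1 and continuity give $\langle v(u),\theta'(u)\rangle=1$ on $(0,\eta)$. Put

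$$\psi_0(u)=\sum_i|\theta_i(u)-\theta_i(0+)|.$$

This function is definable, and $\psi_0'(u)=\|\theta'(u)\|_1\ge1/|v(u)|$. After shrinking $\eta$ again, $\psi_0'$ is monotone. If it is nonincreasing, take $\psi=\psi_0$. Otherwise it is bounded near $0$, and a linear $\psi$ works. ∎

### A.3. Theorem 3.6

Lemma A.1 with $v=-\dot\theta$ gives $\frac d{dt}R(\theta(t))=-|\dot\theta|^2$. Suppose that $|\theta(t)|$ does not tend to infinity, and let $\theta_*$ be a limit point. Then $u(t)=R(\theta(t))-R(\theta_*)$ decreases to $0$. If it reaches $0$, the trajectory is constant from then on. So assume $u>0$.

Apply Theorem 3.5 to the unit ball $B$ about $\theta_*$, with $R_*=R(\theta_*)$. While $\theta(t)\in B$ and $u<\eta$,

$$-\tfrac d{dt}\psi(u)=\psi'(u)\,|\dot\theta|^2\ge|\dot\theta|.$$

Choose $t_0$ with $u(t_0)<\eta$ and $|\theta(t_0)-\theta_*|+\psi(u(t_0))<1$. The trajectory cannot leave $B$ after $t_0$, and its length after time $t\ge t_0$ is at most $\psi(u(t))$. Hence it converges to $\theta_*$. Since $\dot\theta\to0$ along a sequence of times and $D$ has a closed graph, $\theta_*$ is critical.

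Concavity gives $u\psi'(u)\le\psi(u)$. Therefore

$$\frac d{dt}\frac1u=\frac{|\dot\theta|^2}{u^2}\ge\frac1{\psi(u)^2}\to\infty .$$

So $u(t)=o(1/t)$, and $|\theta(t)-\theta_*|\le\psi(1/t)$ for large $t$.

Finally, $x\mapsto1/\psi^{-1}(1/x)$ is definable. By (E) it is eventually at most $\exp_r(x)$ for some $r\ge1$. Taking $x=\log_rt$ gives $\psi(1/t)\le1/\log_rt$. ∎

### A.4. Theorem 3.7

Put $\xi_t=g(\theta_t,Z_t)-\bar g(\theta_t)$. These are martingale differences, and their conditional second moments are bounded while $\theta_t$ stays in a fixed ball. Stopping at the exit from each ball shows the following. For any deterministic square summable weights $w_t$, the series $\sum w_t\xi_t$ converges almost surely on the event that the iterates are bounded.

*Part 1.* We use Theorem 3.2 of Davis et al. (2020) in the following form. Let $D$ be locally bounded, with a closed graph and nonempty convex values. Let $\theta_{t+1}=\theta_t-\alpha_t(v_t+\xi_t)$ be bounded, with $v_t\in D(\theta_t)$, steps as in our theorem, and $\sum\alpha_t\xi_t$ convergent. Let $R$ be continuous and bounded below, and suppose that:

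- the noncritical values of $R$ are dense;
- $R$ does not increase along solutions of (3), and it strictly decreases at some time along any solution that starts at a noncritical point.

Then $R(\theta_t)$ converges and all limit points are critical.

The first condition follows from Theorem 3.5. The second follows from $\frac d{dt}R=-|\dot\theta|^2$, because $D$ stays away from $0$ near a noncritical point.

*Part 2.* Since $\nu>3/4$, we can choose $0<\tau<\nu-\frac12$ and $0<\beta<1$ with

$$\nu+\tau>1,\qquad \nu+\beta(\nu+2\tau-1)>1.$$

The series $\sum t^\tau\alpha_t\xi_t$ converges. By Abel summation, $e_t=\sum_{i\ge t}\alpha_i\xi_i$ satisfies $|e_t|\le t^{-\tau}$ for large $t$.

Let $y_t=\theta_t-e_t$, so that $y_{t+1}=y_t-\alpha_t\bar g(\theta_t)$. For large $t$, the points $\theta_t,y_t,y_{t+1}$ lie in a small ball on which $\bar g=\nabla R$ is $\Lambda$-Lipschitz, where $\Lambda>0$ does not depend on $t$. With $G_t=|\bar g(y_t)|$, the descent lemma gives

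$$R(y_{t+1})\le R(y_t)-\tfrac14\alpha_tG_t^2+\Lambda^2\alpha_tt^{-2\tau}.$$

Set

$$R_*=\lim_t R(\theta_t),\qquad u_t=\Lambda^2\sum_{i\ge t}\alpha_ii^{-2\tau},\qquad U_t=R(y_t)-R_*+u_t.$$

Then $U_t$ eventually decreases to $0$, and $U_t-U_{t+1}\ge\alpha_tG_t^2/4$. Take $\psi$ from (6) for a ball containing all $y_t$, and define the concave function

$$\chi(u)=2\psi(u/2)+\frac{2u^{1-\beta}}{1-\beta}.$$

Consider a large $t$ with $G_t>u_t^\beta$.

- If $R(y_t)-R_*\ge u_t$, then $U_t/2\le R(y_t)-R_*$, and (6) gives $\psi'(U_t/2)\,G_t\ge1$.
- Otherwise $U_t<2u_t$, and so $2U_t^{-\beta}G_t\ge1$.

In both cases $\chi'(U_t)G_t\ge1$. Hence $\alpha_tG_t\le4(\chi(U_t)-\chi(U_{t+1}))$, and these terms have a finite sum.

The remaining indices contribute at most $\sum\alpha_tu_t^\beta$, which is finite because $u_t=O(t^{1-\nu-2\tau})$. Finally, $|y_{t+1}-y_t|\le\alpha_t(G_t+\Lambda t^{-\tau})$ is summable. So $y_t$ converges, and so does $\theta_t$. ∎

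## B. Convergence of Lloyd's Algorithm

### B.1. Preliminary results

Let $q$ be the density of $X$, with components $\mathcal N(\mu_j,\Sigma_j)$. Write $\mathbb P(V)=\mathbb P(X\in V)$ and $m(V)=\mathbb E[X\mid X\in V]$. The cells of distinct centers have disjoint nonempty interiors, and each centroid lies in the interior of its cell. So the centers remain distinct and (5) is always defined.

**Lemma B.1.** *For every $\rho>0$ there is a $\kappa\in(0,1]$ with the following property. Let $V$ be convex with nonempty interior, and let $x\in V$ with $|x|\le\rho$. Then:*

*(a) $|m(V)|\le1/\kappa$;*

*(b) $\lambda(m(V))\ge\kappa\lambda(x)$ for every affine function $\lambda$ that is nonnegative on $V$.*

*Proof.* For the density $q_j$ of one component, $\log q_j(\frac{x+y}2)-\log q_j(y)$ is a quadratic in $y$. Its leading part is $\frac38y^\top\Sigma_j^{-1}y$, and its other coefficients are bounded for $|x|\le\rho$. Hence, for some $\beta=\beta(\rho)\in(0,1]$,

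$$q\big(\tfrac{x+y}2\big)\ge\beta\,(1+|y|)\,q(y)\qquad\text{for all }y.$$

The map $y\mapsto(x+y)/2$ sends $V$ into $V$ and has Jacobian $2^{-d}$. Changing variables, and using $\lambda(\frac{x+y}2)\ge\lambda(x)/2$ on $V$, we obtain

$$\mathbb P(V)\ge2^{-d}\beta\int_V|y|\,q(y)\,dy,\qquad \int_V\lambda q\ge2^{-d}\,\frac{\lambda(x)}2\,\beta\,\mathbb P(V).$$

Take $\kappa=2^{-d-1}\beta$. ∎

**Lemma B.2 (No escape).** *The iterates of (5) are bounded.*

*Proof.* We use the norm

$$\|x\|_*=\max\{\langle u,x\rangle:\ u^\top\Sigma_ju\le1\text{ for all }j\}.$$

It satisfies $\|\Sigma_j^{1/2}z\|_*\le|z|$ for every $j$. Write $X=\mu_J+\Sigma_J^{1/2}W$, where $J$ is the component label and $W\sim\mathcal N(0,I_d)$. Then $\|X\|_*\le|W|+C$. Here and below, $C$ denotes constants independent of time.

Gaussian concentration gives $\mathbb E\,e^{a(|W|-\sqrt d)}\le e^{a^2/2}$ for $a>0$. Apply Jensen's inequality conditionally on $X\in V$ and optimize over $a$. This yields

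$$\|m(V)\|_*\le C+\sqrt{2\log(1/\mathbb P(V))}. \tag{8}$$

Let $\rho_i(t)$ be the $i$-th smallest of the numbers $\|c_1(t)\|_*,\dots,\|c_K(t)\|_*$. We show by induction on $i$ that $\sup_t\rho_i(t)<\infty$. Some cell always has mass at least $1/K$, so (8) settles $i=1$.

Assume the claim for some $i<K$. At time $t$, call the $i$ centers of smallest norm *inner* and the others *outer*. By Lemma B.1(a), the images of the inner centers lie in a fixed bounded set. Let $c$ be an outer center of smallest norm, and put $\rho=\|c\|_*=\rho_{i+1}(t)$. Let $\rho_0$ be a large constant.

If $\rho\le\rho_0$, then Lemma B.1(a) also bounds the image of $c$. So $\rho_{i+1}(t+1)$ is bounded by a constant.

Now suppose $\rho>\rho_0$. Choose $j$ maximizing $h^2=c^\top\Sigma_jc$. Testing with $u=c/h$ shows that $|c|^2/h\le\rho$. The point $x_0=\frac23|c|^2h^{-2}\,\Sigma_jc$ satisfies

$$\langle x_0,c\rangle=\tfrac23|c|^2,\qquad|\Sigma_j^{-1/2}x_0|\le\tfrac23\rho.$$

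For $|x-x_0|\le1$ and any inner center $c'$,

$$|x-c'|^2-|x-c|^2=\tfrac13|c|^2-O(\rho)>0,$$

provided $\rho_0$ is large. So the unit ball about $x_0$ is covered by outer cells.

Using only component $j$, we see that one of these cells has mass at least $\exp(-\frac12(\frac23\rho+C)^2)$. By (8), its centroid has norm at most $\frac23\rho+C\le\rho$, again for large $\rho_0$.

In both cases $\rho_{i+1}(t+1)\le\max(\rho_{i+1}(t),C)$. This completes the induction. ∎

**Lemma B.3 (No collapse).** *There is a $\delta_0>0$ such that all centers are pairwise at least $\delta_0$ apart at every time $t\ge K-1$.*

*Proof.* By Lemma B.2, all centers stay in a ball $\{|x|\le\rho-1\}$. Take $\kappa=\kappa(\rho)$ from Lemma B.1.

For $a\ne b$, let $\lambda$ be the signed distance to the bisector of $c_a$ and $c_b$, positive at $c_a$. Then $\lambda\ge0$ on $V_a$, and $\lambda(c_b^+)\le0$. Lemma B.1(b) gives

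$$|c_a^+-c_b^+|\ge\kappa\,\lambda(x)\qquad\text{for all }x\in V_a\text{ with }|x|\le\rho. \tag{9}$$

Taking $x=c_a$, we get

$$|c_a^+-c_b^+|\ge\tfrac\kappa2\,|c_a-c_b|. \tag{10}$$

We claim that if a set $S$ of $i<K$ centers is $\delta$-separated, with $\delta\le1$, then after one step some $i+1$ centers are $(\kappa\delta/16)$-separated.

If some center is at least $\delta/8$ from every member of $S$, add it to $S$ and apply (10).

Otherwise, assign each center to the member of $S$ within distance $\delta/8$ of it. This gives $i$ groups at mutual distance at least $3\delta/4$. Some group has two or more members. Let $c_a,c_b$ realize its diameter, and put

$$u=\frac{c_a-c_b}{|c_a-c_b|},\qquad x=c_a+\frac\delta4\,u.$$

Every $c_e$ in this group satisfies $\langle c_e-c_a,u\rangle\le0$, so $|x-c_e|\ge\delta/4$. The centers of the other groups are at least $\delta/2$ from $x$. Hence $x\in V_a$, and (9) gives $|c_a^+-c_b^+|\ge\kappa\delta/4$.

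Now take $c_a$, $c_b$ and one center from each other group. By (10), all other distances between their images are at least $3\kappa\delta/8$. This proves the claim.

Apply the claim $K-1$ times, starting at time $t-K+1$ with $i=1$ and $\delta=1$. We obtain $\delta_0=(\kappa/16)^{K-1}$. ∎

### B.2. Proof of Theorem 3.8

By Lemmas B.2 and B.3, for $t\ge K-1$ every cell contains a ball of radius $\delta_0/2$ inside a fixed bounded set. So all cells have mass at least some $m_0>0$.

At distinct centers, ties have probability zero, and

$$\bar g(c)_i=\mathbb P(V_i)\,(c_i-c_i^+).$$

In particular $|\bar g(c)|\le|c-c^+|$. Moving the centers with the cells held fixed lowers the objective by $\frac12\sum_i\mathbb P(V_i)|c_i-c_i^+|^2$. Reassigning points can only lower it further. Thus, along the iterates,

$$R(c)-R(c^+)\ge\frac{m_0}2\,|c-c^+|^2\ge\frac{m_0}2\,|\bar g(c)|\,|c-c^+|. \tag{11}$$

Let $u_t=R(c(t))-\lim_{t'}R(c(t'))$. If some $u_t$ vanishes, the sequence is constant from then on. Otherwise, apply Theorem 3.5 to a ball containing all iterates. Concavity, (11) and (6) give, for large $t$,

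$$\psi(u_t)-\psi(u_{t+1})\ge\psi'(u_t)\,(u_t-u_{t+1})\ge\frac{m_0}2\,|c(t)-c(t+1)|.$$

So the iterates have finite length. They converge to some $c_*$, and $|c(t)-c_*|\le2\psi(u_t)/m_0$.

The limit has distinct centers by Lemma B.3. The map (5) is continuous there by dominated convergence, so $c_*$ is a fixed point.

By (11) and (6) again,

$$\frac1{u_{t+1}}-\frac1{u_t}\ge\frac{m_0\,|\bar g(c(t))|^2}{2u_t^2}\ge\frac{m_0}{2\psi(u_t)^2}\to\infty .$$

Hence $u_t=o(1/t)$. Applying (E) as in Appendix A.3, with $2\psi/m_0$ in place of $\psi$, gives (7).

Finally, every fixed point has $\bar g=0$ and is therefore critical. So the objective takes finitely many values on fixed points, by Theorem 3.5. ∎

## C. Verification of the Examples

Let $\phi$ be the standard normal density and $\bar\Phi$ its upper tail. In both examples the kinks have probability zero along the trajectories, and $\bar g$ is continuous there. So (3) is the classical gradient flow.

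### C.1. Example 4.1

For $w>0$ and $b<0$, put $u=-b/w$. Gaussian integration by parts gives

$$\dot w=-2a^2w\,\bar\Phi(u),\qquad\dot b=-2a^2w\,\mathbb E(Z-u)_+ .$$

Thus $w$ and $b$ decrease, $w$ stays positive, and $u\ge1$.

The Mills ratio bound $\mathbb E(Z-u)_+\le\bar\Phi(u)/u$ gives $|\dot b|\le|\dot w|$. Hence $b\in[-2,-1]$.

By homogeneity, $a\,\partial_aR=w\,\partial_wR+b\,\partial_bR$. So $a^2-w^2-b^2$ keeps its initial value $0$, and $1\le a^2\le5$. Therefore

$$2w\,\bar\Phi(2/w)\le-\dot w\le10w\,\bar\Phi(1/w).$$

It follows that $w\to0$. The time needed to reach a small value $w$ lies between $\exp(C_1/w^2)$ and $\exp(C_2/w^2)$, for constants $C_1,C_2>0$. This gives $w(t)\asymp(\log t)^{-1/2}$. The limit has $w=0$ and $b<0$, so its risk is $0$. ∎

### C.2. Example 4.2

Let $e(y)=\mathbb E\,\sigma(yZ_1-1)$. This function is even, and $e'(y)=\phi(1/y)$ for $y>0$. So it is $C^2$, with $e(0)=e'(0)=e''(0)=0$. For $0<y\le1$ we have $0<e(y)\le\exp(-1/(2y^2))$. By independence,

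$$R=\sum_{j=1}^r\big(y_j-e(y_{j-1})\big)^2+y_r^2 .$$

This vanishes only at the origin. Let $T$ be the $r$-fold iterate of $e$. For small $x>0$ it is increasing and satisfies

$$T(x)\le1/\exp_r\big(1/(2x^2)\big). \tag{12}$$

Choose a small cube $Q$ about the origin on which the Hessian of $R$ in $(y_1,\dots,y_r)$ is at least $I$. Write $x=y_0$. The point $(x,e(x),\dots,T(x))$ lies in $Q$ and has risk $T(x)^2$. Strong convexity gives the first inequality below. The second holds because $R$ is a sum of squares of $C^1$ functions. On $Q$,

$$R\le T(x)^2+\tfrac12|\nabla R|^2,\qquad|\nabla R|\le C\sqrt R. \tag{13}$$

Start in $Q$ at a point whose risk is below both $\min_{\partial Q}R$ and every positive critical value. By Theorems 3.5 and 3.6, the flow stays in $Q$ and converges to the origin.

Require also that $\zeta=x-2\sqrt R$ is initially positive. These conditions define an open set, and it contains $(x,e(x),\dots,T(x))$ for small $x>0$. While $\zeta>0$,

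$$\dot\zeta\ge-|\nabla R|+|\nabla R|^2/\sqrt R .$$

There are two cases.

- If $R\ge2T(x)^2$, then (13) gives $|\nabla R|^2\ge R$. So $\dot\zeta\ge0$.
- Otherwise $2\sqrt R\le3T(x)\le x/2$ when $Q$ is small, so $x\le2\zeta$. By (13), $\dot\zeta\ge-2C\,T(2\zeta)$.

In both cases $\dot\zeta\ge-2C\,T(2\zeta)$. In particular $\zeta$ stays positive, and it tends to $0$.

For large $t$, put $\varepsilon=\zeta(t)$. Since the last time at which $\zeta$ equaled $2\varepsilon$, it has fallen by $\varepsilon$ at speed at most $2C\,T(4\varepsilon)$. By (12), for small $\varepsilon$,

$$t\ge\frac{\varepsilon}{2C\,T(4\varepsilon)}\ge\exp_r(1/\varepsilon).$$

Hence $|\theta(t)|\ge\zeta(t)\ge1/\log_rt$. ∎
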